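# Tracking a Drifting Quadratic with Sampled Hessians: Near-Optimal Rates under Adaptive Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

The algorithm ISSA approximates an inverse Hessian by a stochastic von Neumann series. Since the series discounts old samples, ISSA was conjectured to suit drifting data. We determine, up to logarithmic factors, how well any method can do on a drifting quadratic. In each round a method receives one exact gradient and $\tau$ Hessian samples, which lie between $0$ and $I$ and have mean at least $I/\kappa$. Their law moves by at most $\delta$ in total variation per round, possibly in response to the past. The worst-case number of rounds needed to recover from a jump of the optimum is

$$T=1+\sqrt{\kappa\lambda}+\kappa\lambda\min\{1,(\tau\delta)^{1/6}\},\qquad \lambda=\sqrt{\delta/\tau}.$$

The lower bound holds for all randomized methods, in polynomial dimension. For $\tau\delta\ge1$ it is matched by a rescaled von Neumann series that is restarted in every round. For $\tau\delta\le1$ it is matched, after a warm-up, by a new preconditioned momentum method, and ISSA with any constant step size can be polynomially worse.

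## 1 Introduction

Sampled Hessians are a cheap source of curvature information. When the objective is fixed they can be accumulated, and the condition number eventually stops mattering. When the data change, old samples become misleading. We ask how much of the benefit survives.

We consider the sequence of objectives

$$F_t(x)=\tfrac12(x-x_t^*)^\top H_t(x-x_t^*),\qquad H_t=\mathbb E_{X\sim\mathcal D_t}[X],\qquad x\in\mathbb R^d,$$

where $\mathcal D_t$ is the law of a Hessian sample in round $t$. Both $\mathcal D_t$ and $x_t^*$ may move, and only the current objective can be queried.

### 1.1 ISSA and related work

ISSA [1], a relative of LiSSA [2], updates a matrix by $R\leftarrow I+(I-X)R$ for each of $\tau$ new samples $X$. It then takes the step $x\leftarrow x-\frac1cR\nabla F(x)$. In its practical version, $R$ is carried over between iterations. Section 4.2 of [1] observes that old samples receive diminishing weight, and conjectures that this makes the method suitable for tracking when the data model changes. No model or rate is given there.

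For a fixed quadratic, $N$ samples reduce the condition number to $\tilde O(1+\kappa/N)$ [3], and averaging the samples gives superlinear convergence [4].

For an optimum moving at speed $\sigma$, gradient descent has tracking error of order $\kappa\sigma$. First-order span methods have error $\Omega(\sqrt\kappa\,\sigma)$, and this is attained if old objectives may be queried again [5]. Drift has also been studied with noisy gradients [6], for Chebyshev methods [7], and for consensus on changing networks [8, 9, 10]. These works on drift do not use Hessian samples. To our knowledge, no earlier lower bound accounts for both the number of such samples and the rate of drift.

### 1.2 Contributions

We prove a lower bound for all methods and give algorithms that match it up to logarithmic factors. The model allows the environment to adapt to past samples and queries. There are two regimes.

| Regime | Recovery time $T$, up to constants | Matching method |
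|---|---|---|
| Slow drift, $\tau\delta\le1$ | $1+\kappa^{1/2}(\delta/\tau)^{1/4}+\kappa(\delta^2/\tau)^{1/3}$ | Algorithm 1 |
| Fast drift, $\tau\delta\ge1$ | $1+\kappa(\delta/\tau)^{1/2}$ | Algorithm 2 |

Thus, for fixed $\tau$ and $\delta>0$, the worst-case dependence on $\kappa$ is linear up to logarithms, as it is for gradient descent. A rate free of the condition number takes about $\kappa^2\delta$ samples in every round, whereas $\tilde O(\kappa)$ samples in total suffice without drift. We also show that ISSA itself does not attain the optimal tracking error.

## 2 Model and Algorithms

**Definition 1 (Protocol).** The rounds are $t=1-t_0,\dots,0,1,2,\dots$. The first $t_0\ge0$ of them form a warm-up, in which $x_t^*=0$. Round $t$ has three stages.

1. The environment chooses $\mathcal D_t$ and $x_t^*$. It may use its own randomness and all earlier samples and queries.
2. The method receives $\tau\ge1$ independent samples $X_{t,1},\dots,X_{t,\tau}$ from $\mathcal D_t$, as full matrices.
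3. The method chooses any point $x_t$ and receives $g_t=H_t(x_t-x_t^*)$.

A method may be randomized and has unlimited memory and computation.

**Assumption 1 (Hessian samples).** The samples are symmetric with $0\preceq X\preceq I$. Their mean satisfies $H_t\succeq\alpha I$, where $\kappa=1/\alpha\ge2$.

**Assumption 2 (Drift).** For some $\delta\in(0,1]$ and all $t$, $\mathrm{TV}(\mathcal D_t,\mathcal D_{t+1})\le\delta$.

Assumption 2 is the classical drift condition of learning theory [11]. An example is ridge regression on a sliding window of $n$ data points, one of which is replaced in each round. There $X=zz^\top+\alpha I$ after scaling, and $\delta=1/n$.

For slow drift we combine exponential forgetting with momentum. The parameters are specified in Theorem 2.

> **Algorithm 1 (slow drift).** Start from $x=z=0$ and $\hat H=0$. In round $t$, set
>
> $$\hat H_t=(1-\theta)\hat H_{t-1}+\frac\theta\tau\sum_{j=1}^\tau X_{t,j},\qquad P_t=16(\hat H_t+2\Lambda I),$$
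>
> $$z_t=z_{t-1}-g_t/\nu,\qquad x_{t+1}=x_t-P_t^{-1}\big(4g_t+\nu(x_t-z_t)\big).$$

The anchor $z_t$ takes long gradient steps that are not preconditioned, and the samples serve only to keep $x_t$ near a proximal point of the anchor. The design draws on proximal extragradient methods [12] and on damping by gradient differences [13].

For fast drift we apply the recursion of ISSA to scaled samples and discard the history.

> **Algorithm 2 (fast drift).** Start from $x=0$ and let $\eta=1/(256\sqrt{\tau\delta})$. In round $t$, set $v_0=0$ and
>
> $$v_j=\eta g_t+(I-\eta X_{t,j})v_{j-1}\quad(1\le j\le\tau),\qquad x_{t+1}=x_t-\frac1\tau\sum_{j=1}^\tau v_j.$$

## 3 Convergence Analysis

Throughout, $\lambda$ and $T$ are as in the abstract, and $\|x\|_A^2=x^\top Ax$. The symbols $c_0$ and $C$ denote positive universal constants. All proofs are in the Appendix.

### 3.1 Basic Properties

Drift in total variation gives more than a bound on the norm of the change in the Hessian.

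**Lemma 1.** Let two laws on $\{0\preceq X\preceq I\}$ have means $H,H'$ and total variation distance at most $\gamma>0$. Then, for all $x$,

$$\|H-H'\|\le\gamma,\qquad \|(H-H')x\|^2\le2\gamma\|x\|_{H+H'}^2,\qquad H-H'\preceq2\gamma H(H+\gamma I)^{-1}.$$

The next fact is standard. Rotational invariance is used in a similar way for matrix–vector lower bounds [14, 15].

**Lemma 2.** Let a uniformly random orthogonal matrix $O$ be accessed by adaptive calls $r\mapsto Or$ and $y\mapsto O^\top y$, fewer in number than its dimension. Let $\mathcal L$ be the span of the vectors $r$ and $O^\top y$ so far. Given the history, the restriction of $O$ to $\mathcal L^\perp$ is a uniformly random isometry onto $(O\mathcal L)^\perp$. Moreover, a new answer $O^\top y$ can be generated inside $\mathcal L+\operatorname{span}(\zeta)$, where $\zeta$ is a fresh uniformly random unit vector.

### 3.2 Lower Bound

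**Theorem 1.** Let $t_0\ge0$ be arbitrary. Let $K\ge1$ be an integer with

$$K\le c_0T\ \text{ if }\tau\delta\ge1,\qquad K\le c_0T/\log^4(16\kappa)\ \text{ if }\tau\delta<1.$$

There is a dimension $d\le(\kappa\tau/\delta)^C$ with the following property. For every method and all $a_1,\dots,a_K>0$, some environment satisfies Assumptions 1 and 2, has $x_t^*=a_tx^*$ for $1\le t\le K$ with $\|x^*\|=1$, and gives

$$\mathbb P\big(\|x_K-x_K^*\|\ge a_K/2\big)\ge1/2.$$

If $\tau\delta\ge1$, the samples have the ridge regression form $zz^\top+\alpha I$. If $\tau\delta<1$, the environment ignores the queries. If $\tau\delta<1$ and $\kappa^2\tau\delta^3\le1$, the laws $\mathcal D_t$ can be fixed in advance.

With $a_t=1$, the theorem says that halving the error after a jump takes $\tilde\Omega(T)$ rounds. With $a_t=\sigma t$, it says that an optimum moving at speed $\sigma$ forces error $\tilde\Omega(\sigma T)$. The points before $x_K$ are unrestricted, so a method gains nothing by separating its queries from its estimates.

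### 3.3 Matching Upper Bounds

Let Assumptions 1 and 2 hold, and let $\|x_{k+1}^*-x_k^*\|\le\sigma_k$ for fixed numbers $\sigma_0,\sigma_1,\dots$.

**Theorem 2 (Slow drift).** Let $\tau\delta\le1$. Fix a horizon $N\ge1$ and $\varepsilon\in(0,1)$, and put $L=\log(4dN/\varepsilon)$. For a sufficiently small universal constant $\eta>0$, set

$$\Lambda=\eta^{-3}\max\{\lambda\sqrt L,\alpha\},\qquad \theta=\delta/\Lambda,\qquad \nu=\max\big\{(\delta\Lambda^2)^{1/3}/\eta,\ \sqrt{\alpha\Lambda/\eta}\big\}.$$

Suppose that $t_0\ge1/\theta$, and let $T'=L^{1/3}T$. With probability at least $1-\varepsilon$, Algorithm 1 satisfies, for all $1\le t\le N$,

$$\|x_t-x_t^*\|^2\le C\Big(T'+\frac1\delta\Big)\sum_{k=0}^te^{-c_0(t-k)/T'}\sigma_k^2.$$

**Theorem 3 (Fast drift).** Let $\tau\delta\ge1$. In every dimension, for every $t_0\ge0$ and $t\ge1$, Algorithm 2 satisfies

$$\mathbb E\|x_t-x_t^*\|^2\le C\Big(T+\frac1\delta\Big)\sum_{k=0}^te^{-c_0(t-k)/T}\sigma_k^2.$$

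After a single jump, both algorithms recover in $\tilde O(T)$ rounds. This matches Theorem 1 for all $\kappa$, $\tau$ and $\delta$. For motion at speed $\sigma$, their error is $\tilde O(\sigma(T+\sqrt{T/\delta}))$, which matches Theorem 1 whenever $T\ge1/\delta$.

The exponents for slow drift have an informal explanation. Averaging over $M$ rounds resolves curvature down to $1/(\tau M)+\delta M$, which is at best about $\lambda$. Momentum over $m$ further rounds resolves $\lambda/m^2$, provided that this exceeds the accumulated drift $\delta m$. Hence $m\approx(\tau\delta)^{-1/6}$, and recovery takes about $\kappa\lambda/m$ rounds.

## 4 Further Considerations

### 4.1 The Diminishing History of ISSA

ISSA forgets its estimate of a flat direction only when a sample shows curvature there. The exact gradient can be affected much earlier.

**Proposition 1.** Let $d=1$, $\tau\delta\le1$, $\kappa\lambda\ge48$ and $t_0\ge\kappa$. Run the practical version of ISSA from $R=1$ and $x=0$, with any constant $c>0$. There is an environment, fixed in advance and satisfying Assumptions 1 and 2, whose optimum moves by at most $\sigma$ per round and in which the error reaches

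$$\sigma\min\big\{\kappa\lambda/96,\ 2^{1/\sqrt{\tau\delta}}\big\}$$

with probability at least $1/2$.

For example, take $\tau=1$ and $\delta=\kappa^{-1/2}$. The optimal tracking error is $\tilde\Theta(\sigma\kappa^{2/3})$, while that of ISSA is $\Omega(\sigma\kappa^{3/4})$.

### 4.2 Limitations

We count gradients and samples, not arithmetic. Both algorithms use $\delta$, and Algorithm 1 also uses $\alpha$ and solves a linear system in each round. The hard samples for slow drift have high rank. We do not know the optimal rate against laws fixed in advance when $\kappa^2\tau\delta^3>1$, or the optimal error under continual motion when $T<1/\delta$.

## 5 Conclusion

For quadratics under adaptive drift, we have found the optimal recovery time from exact gradients and sampled Hessians, up to logarithmic factors. This gives a quantitative answer to the conjecture of [1]. Under slow drift, a diminishing history is near-optimal when its length is set by the drift and it is combined with momentum. Under fast drift, a von Neumann series with no history is near-optimal.

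## Appendix

### A. Proofs of Lemmas 1 and 2

*Lemma 1.* Integrate $X$ against the positive and negative parts of the difference of the two laws. This gives $H-H'=\Delta-\Delta'$, where $0\preceq\Delta\preceq H$, $0\preceq\Delta'\preceq H'$ and $\Delta,\Delta'\preceq\gamma I$. The first claim follows. The second follows from $\Delta^2\preceq\gamma\Delta\preceq\gamma H$ and its analogue for $\Delta'$.

For the third, write $x=x_1+x_2$ with $x_1=\gamma(H+\gamma I)^{-1}x$. Then

$$\|x\|_\Delta^2\le2\|x_1\|_H^2+2\gamma\|x_2\|^2=2\gamma\,x^\top H(H+\gamma I)^{-1}x.\qquad\square$$

*Lemma 2.* We use induction on the calls. A call reveals at most the image of one unit vector in $\mathcal L^\perp$, or the preimage of one unit vector in $(O\mathcal L)^\perp$. By invariance, the revealed vector is uniform on the corresponding sphere, and the remaining isometry is again uniform. A uniform unit vector in $\mathcal L^\perp$ can be generated by projecting $\zeta$ onto $\mathcal L^\perp$ and normalizing. $\square$

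### B. Proof of Theorem 1 for $\tau\delta\ge1$

The environment introduces three stiff directions in each round. The samples locate them only approximately, and the resulting error masks the useful part of the gradient.

For small $c_0$, the condition $1\le K\le c_0T$ implies $\kappa\lambda\ge4$ and $T\le3\kappa\lambda$. Put $\varrho=(\kappa\lambda)^{-1/2}\le1/2$.

**The environment.** Draw a uniform orthogonal matrix $O$, fix a unit vector $\omega$, and let $x^*=O\omega$. During the warm-up every sample is $\alpha I$. Let $\mathcal L_t$ be the subspace of Lemma 2 after round $t$, with $\mathcal L_0=\{0\}$. Let $u_t$ be the projection of $\omega$ onto $\mathcal L_t^\perp$.

Consider a round $1\le t\le K$ and write $u=u_{t-1}$. If $\|u\|<1/2$, the environment uses the sample $\alpha I$ from then on. Otherwise it draws $b$ uniformly from the ball of radius $\varrho$ in $\mathbb R^3$. It chooses a $d\times3$ matrix $A$, with orthonormal columns $A_1,A_2,A_3$ in $\mathcal L_{t-1}^\perp$, such that $A^\top u=b$. This is possible because $\|b\|\le\|u\|$.

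With probability $1-\delta$ a sample equals $\alpha I$. With probability $\delta$ it equals

$$\alpha I+\tfrac18(O\xi)(O\xi)^\top,\qquad \xi=A_i+\zeta,$$

where $i$ is uniform in $\{1,2,3\}$ and $\zeta$ is a uniform unit vector. After round $K$ the law is frozen. Assumptions 1 and 2 hold, and for $d\ge\kappa$,

$$O^\top H_tO=\alpha'I+hAA^\top,\qquad h=\frac\delta{24},\qquad \alpha'=\alpha+\frac\delta{8d}\le2\alpha.$$

**What one round reveals.** Let $\xi_j=A_{i_j}+\zeta_j$, for $1\le j\le N$, be the vectors drawn in this round, so that $\mathbb EN=\tau\delta$. The round makes one call to $O$ for each $\xi_j$, one for $y=O^\top x_t/a_t$, and one for the gradient. We have

$$O^\top g_t/a_t=\alpha'(y-\omega)+hA(A^\top y-b).$$

By Lemma 2, with a fresh unit vector $\zeta_0$,

$$\mathcal L_t\subseteq\mathcal L_{t-1}+\operatorname{span}(\zeta_0,\xi_1,\dots,\xi_N,z),\qquad z=\alpha'u+hA(b-A^\top y).$$

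Note that $A^\top z=(\alpha'+h)(b-w)$, where $w=hA^\top y/(\alpha'+h)$.

Given the past and $b$, Lemma 2 shows that $OA$ is a uniform frame in $(O\mathcal L_{t-1})^\perp$. The vectors $O\zeta_1,\dots,O\zeta_N$ are uniform and independent of $(O,b)$. Hence $(OA,N,x_t)$, and therefore $(w,N)$, is independent of $b$ given the past. The integral of $\|\cdot\|^{-2}$ over a ball of fixed radius is largest when the ball is centered at the origin. Therefore

$$\mathbb E\big[\|b-w\|^{-2}\,\big|\,w,N,\text{past}\big]\le3/\varrho^2.\tag{1}$$

**Progress in one round.** Let $\mathcal E=\mathcal L_{t-1}+\operatorname{span}(u,A_1,A_2,A_3)$ and $Z=[\zeta_0,\dots,\zeta_N]$. Writing $\Pi$ for orthogonal projections, we have

$$\mathbb E\|\Pi_{\mathcal E}Z\|_F^2\le\frac{(\tau+1)(K(\tau+2)+4)}d,\qquad \mathbb E\|Z^\top Z-I\|_F^2\le\frac{(\tau+1)^2}d.$$

Take $d$ to be a sufficiently large polynomial in $\kappa\tau$. By Markov's inequality, with probability at least $7/8$, every such round satisfies

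$$\|\Pi_{\mathcal E}Z\|\le\varrho,\qquad \|Z^\top Z-I\|\le1/2.\tag{2}$$

Assume (2). Write a unit vector in $\mathcal L_t$ as

$$v=k+\theta_0\zeta_0+\sum_{j\ge1}\theta_j\xi_j+\mu z,\qquad k\in\mathcal L_{t-1}.$$

Its projection onto $\mathcal E^\perp$ is $\Pi_{\mathcal E^\perp}Z\theta$, so $\|\theta\|\le2$. From $\|A^\top v\|\le1$ we then get

$$|\mu|\,h\,\|b-w\|\le1+2\sqrt N+2\varrho\le2+2\sqrt N.$$

The vector $u'=u-Ab$ lies in $\mathcal E$, has norm at most one, and is orthogonal to $A$ and $\mathcal L_{t-1}$. Thus

$$|\langle u,v\rangle|\le\|b\|+|\langle u',v\rangle|\le3\varrho+\alpha'|\mu|.$$

Taking the supremum over $v$ gives

$$\|u_{t-1}\|^2-\|u_t\|^2=\|\Pi_{\mathcal L_t}u\|^2\le18\varrho^2+\frac{C\alpha^2(1+N)}{\delta^2\|b-w\|^2}.\tag{3}$$

By (1) and $\tau\delta\ge1$, the right side of (3) has expectation at most

$$18\varrho^2+\frac{C\alpha^2\tau}{\delta\varrho^2}=O(\varrho^2).$$

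Since $K\varrho^2\le3c_0$, these right sides sum to at most $3/4$ with probability at least $7/8$, provided $c_0$ is small. On both events, $\|u_t\|\ge1/2$ for all $t\le K$. Finally $O^\top x_K\in\mathcal L_K$, so $\|x_K-a_Kx^*\|\ge a_K/2$. $\square$

### C. Proof of Theorem 1 for $\tau\delta<1$

We hide the optimum in a graph whose edges change before information can cross it. This idea comes from lower bounds for changing networks [8, 9]. The additional difficulty here is that the method is centralized, and a sampled edge is exposed permanently.

Put

$$M=\lceil(\tau\delta)^{-1/2}\rceil,\qquad m=\lceil M^{1/3}\rceil,\qquad \ell=\lceil\log(16\kappa)\rceil.$$

Then

$$\tau\lambda M\le2,\qquad \lambda/M\le\delta,\qquad m\le M,\qquad T\le1+\sqrt{\kappa\lambda}+2\kappa\lambda/m.\tag{4}$$

#### C.1 Graph environments

Take a graph with $n_0$ nodes of weights $w_i>0$ and one further vertex, the *ground*. Node $0$, the *root*, carries at least half of the total weight $W$. Each edge $ij$ has a conductance $c_{ij}$, and $2\sum_jc_{ij}\le w_i$ at every node.

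Let $O_i$ be independent uniform orthogonal matrices of size $d_0=16n_0(K+2M)$. Write a point of $\mathbb R^{n_0d_0}$ as $x=(\sqrt{w_i}\,O_if_i)_i$, and put $f=0$ at the ground. For an edge set $S$, define $X_S$ by

$$x^\top X_Sx=\sum_{ij\in S}c_{ij}\|f_i-f_j\|^2.$$

Since $\|x\|^2=\sum_iw_i\|f_i\|^2$, we have $0\preceq X_S\preceq I$. Let $x^*$ be given by $f_i=\omega/\sqrt W$ at every node, where $\omega$ is a fixed unit vector.

A sample is obtained by drawing an *atom*, with probabilities fixed in advance. Each atom stands for $0$, $I$ or some $X_S$. The set $S$ may depend on atoms drawn earlier, but not on the rotations. An edge is *live* in round $t$ if it belongs to an atom of positive probability in that round. We require that no edge is live in rounds $t\le-2M$, and that $I$ has probability zero in rounds $1,\dots,K$. After round $K$ the law is frozen.

A *cluster* is a connected component of the graph formed, on the nodes without the ground, by all edges sampled up to round $K$. Up to round $0$, only the ground is *reached*. In round $t\ge1$, a cluster becomes reached if a live edge joins it to a vertex reached by round $t-1$.

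**Lemma 3.** Condition on any sequence of atoms for which the root is not reached by round $K$. Then $\|x_K-a_Kx^*\|\ge a_K/2$ with probability at least $7/8$.

*Proof.* Condition also on $O_iO_j^\top$ for all $i,j$ in a common cluster. This determines every sample and leaves one independent uniform rotation per cluster. Apply Lemma 2 to each of these rotations.

Rounds $t\le-2M$ need no calls. A later round makes one call per node to compute $f_i$ from the query, and one per node to return the gradient. Let $\Gamma$ be the span of the fresh vectors $\zeta$ assigned to the calls of the first kind. There are at most $n_0(K+2M)$ of them.

In the gradient call at node $i$, the submitted vector is a linear combination of the differences $f_i-f_j$ over live edges $ij$. The optimum cancels on edges between nodes. It contributes a multiple of $\omega$ only if $t\ge1$ and a live edge joins $i$ to the ground. By induction on the rounds, the subspace $\mathcal L$ of every unreached cluster therefore lies in $\Gamma$.

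In particular $f_0\in\Gamma$ for the query $x_K$, so

$$\|x_K-a_Kx^*\|^2\ge\tfrac12a_K^2\operatorname{dist}(\omega,\Gamma)^2.$$

Since $\mathbb E\|\Pi_\Gamma\omega\|^2\le1/16$, we have $\operatorname{dist}(\omega,\Gamma)^2\ge1/2$ with probability at least $7/8$. $\square$

It now suffices to satisfy Assumptions 1 and 2 while the root is reached with probability at most $3/8$. By averaging, the rotations can then be fixed. Define

$$p=\frac\lambda{64\ell},\qquad q=\frac p{9\ell m^2},\qquad n=3\ell m,\qquad G=\Big\lfloor\frac{\kappa q}{108\ell^2}\Big\rfloor.$$

In both cases below, the dimension $n_0d_0$ is polynomial in $\kappa/\delta$.

#### C.2 The case $G\le1$

Here $\kappa\lambda\le C\ell^4m^2$, so (4) gives $T\le1+C\ell^2\sqrt{\kappa\lambda}$. For small $c_0$, it follows that

$$K\le\min\{M,\sqrt{\kappa\lambda}/32\}.$$

Join a root of weight $K$ to the ground by a path $S$ through $K$ nodes of weight one. Give every edge conductance $1/4$. By Cauchy–Schwarz, $\|f_i\|^2\le4(K+1)\,x^\top X_Sx$ at every node. Hence $X_S\succeq I/(16K^2)$.

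Let $\pi_t=\min\{1,(1+t/M)_+\}$. Draw $X_S$ with probability $\pi_t\lambda/64$, the identity with probability $(1-\pi_t)\lambda/64$, and zero otherwise. Assumption 1 follows from the bound on $K$, and Assumption 2 from (4). The path is sampled with probability at most $\tau\lambda(M+K)/64\le1/16$. If it is not sampled, the root is not reached by round $K$, because the path has $K+1$ edges.

#### C.3 The case $G\ge2$

Here $\kappa\lambda\ge m^2$, so $T\le4\kappa\lambda/m$. Also $(G-1)m\ge\kappa\lambda/(C\ell^4m)$. For small $c_0$, we thus have $K\le(G-1)m$.

**The graph.** Join the root to the ground by $G$ internally disjoint paths, the *legs* $0,\dots,G-1$. Starting at the root, each leg consists of:

- $\ell$ *weak edges*, of conductance $1/4$;
- $n$ *strong edges*, of conductance $1/(4n)$, divided into $\ell$ consecutive *segments* of $3m$ edges;
- one edge to the ground, the *pin*, of conductance $1/4$.

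The names refer to the sampling probabilities below. A node between two strong edges has weight $1/n$, and the other nodes of a leg have weight one. A leg thus weighs at most $3\ell$. The root has weight $3\ell G$.

**The atoms.** Let $\chi_k(t)=(1-|t/m-k|)_+$, so that $\sum_{k\in\mathbb Z}\chi_k(t)=1$. The atoms and their probabilities in round $t\le K$ are as follows.

- **(a)** Each weak edge of leg $k$, and also its pin, is an atom by itself, of probability $q\chi_k(t)$.
- **(b)** For $r\in\mathbb Z$ and $1\le i\le\ell$, one atom consists of the $i$th segments of all legs $k$ with $|km-rM|<2M$. Its probability is $p(1-|t/M-r|)_+$.
- **(c)** The set of all strong edges has probability $(p/G)\min\{1,(2+t/M)_+\}$.
- **(d)** For $0\le k<G$, the set $Z_k$ defined below has probability $(q/G)\chi_k(t)$.
- **(e)** The identity has probability $(q/G)\sum_{k<0}\chi_k(t)$.

These probabilities sum to at most $(2\ell+3)p<1$. The remainder goes to the zero matrix.

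The *cut edge* of leg $j$ is its first weak edge whose type (a) atom is never drawn up to round $K$. If there is none, we take its first weak edge. This choice is determined by round $(j+1)m$.

The set $Z_k$ contains all weak edges and pins, except the cut edges of legs $j\le k-2$ and the pins of legs $j\ge k-1$. It is determined by round $(k-1)m$, before its probability becomes positive.

**Assumption 2.** Sum the changes in the probabilities of (a)–(e) and use (4). This gives

$$\mathrm{TV}(\mathcal D_t,\mathcal D_{t+1})\le\frac{6\ell q}m+\frac{3\ell p}M\le\frac{4\ell p}M\le\delta.$$

**Assumption 1.** We have $H_t\succeq\sum_k\chi_k(t)H^{(k)}$. Here $H^{(k)}=(q/G)I\succeq\alpha I$ for $k<0$, and for $0\le k<G$,

$$H^{(k)}=\big(qX_{\text{weak edges and pin of leg }k}+pX_{\text{strong edges of leg }k}\big)+\frac1G\big(qX_{Z_k}+pX_{\text{all strong edges}}\big).$$

Indeed, when $k\ge0$ and $\chi_k(t)>0$, the atoms (b) give each strong edge of leg $k$ probability $p$, and (c) has probability $p/G$.

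Let $Q$ be the quadratic form of the first term, and let $Q_j$ be the part of the second term on leg $j$. The total resistance of leg $k$ in $Q$ is

$$R=4(\ell+1)/q+4n^2/p\le12\ell/q.$$

By Cauchy–Schwarz, $\|f_0\|^2\le RQ$.

The form $Q_j$ lacks exactly one edge of leg $j$. So it connects every node $i$ of that leg to the root or to the ground, through resistance at most $GR$. Hence $\|f_i\|^2\le2\|f_0\|^2+2GRQ_j$. Summing with the weights gives

$$\|x\|^2\le9\ell GR\Big(Q+\sum_jQ_j\Big)\le\frac{108\ell^2G}q\,x^\top H^{(k)}x\le\kappa\,x^\top H^{(k)}x.$$

**What is sampled.** By (4), $\tau pM\le1/32$. The expected number of draws of types (c) and (d) is at most

$$\tau(p/G)(K+2M)+\tau qm\le4\tau pM\le1/8.$$

A given atom of type (a) is drawn at most $\tau qm\le1/8$ times in expectation. A given segment belongs to at most four atoms of type (b), which together are drawn at most $4\tau pM\le1/8$ times in expectation.

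The draws of atoms are independent. By a union bound over $\ell$-tuples of distinct draws, the probability that $\ell$ disjoint groups of atoms are all drawn is at most the product of their expected counts. Also $2G\,8^{-\ell}\le1/8$. So, with probability at least $3/4$, both of the following hold:

- no cut edge is ever sampled;
- every leg has a segment none of whose edges is sampled.

**The root is not reached.** On this event, the nodes on the root side of the cut edges form a union of clusters. Suppose that one of them is first reached in round $t\le K$. This must happen through the cut edge of some leg $j$. That edge is live only when $t<(j+2)m$.

Before round $t$, the rest of leg $j$ can be reached only through its pin, which is not live until after round $(j-1)m$. The unsampled segment then takes another $3m$ rounds to cross. Hence $t>(j+2)m$, a contradiction.

**Laws fixed in advance.** Suppose that $\kappa^2\tau\delta^3\le1$. Take the first weak edge of each leg as its cut edge, so that the laws no longer depend on the samples. The probability that the type (a) atom of some cut edge is drawn is at most

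$$G\tau qm\le\frac{\kappa\tau q^2m}{108}\le\frac{\kappa\tau\lambda^2}{108M}\le\frac{\kappa\sqrt{\tau\delta^3}}{108}<\frac18.$$

The root is therefore reached with probability at most $3/8$. This completes the proof of Theorem 1. $\square$

### D. Proof of Theorem 2

Put $\rho=\eta\nu/\Lambda$. Since $\delta\le\lambda$, the choice of parameters gives

$$\nu\le\Lambda,\qquad \rho\le\eta,\qquad \delta\le\eta\rho^2\nu,\qquad \alpha\le\rho\nu,\qquad \theta\le\rho^3.\tag{5}$$

**The preconditioner.** We use the following consequence of Lieb's theorem [16, Corollary 3.3]. For a fixed symmetric matrix $A$ and a random symmetric matrix $Y$,

$$\mathbb E\operatorname{tr}e^{A+Y}\le\operatorname{tr}e^{A+\log\mathbb Ee^Y}.$$

If $0\preceq Y\preceq I$, then $\log\mathbb Ee^Y\preceq2\mathbb EY$ and $\log\mathbb Ee^{-Y}\preceq-\frac12\mathbb EY$. So, for an adapted sequence of such matrices $Y_k$ with conditional means $\bar Y_k$, both

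$$\operatorname{tr}\exp\sum_k(Y_k-2\bar Y_k)\qquad\text{and}\qquad\operatorname{tr}\exp\sum_k(\tfrac12\bar Y_k-Y_k)$$

are supermartingales starting at $d$.

For fixed $t$, apply this to the matrices $(1-\theta)^jX_{t-j,i}$ in chronological order. Let $\tilde H_t=\sum_j\theta(1-\theta)^jH_{t-j}$, and note that $\theta L/\tau\le\Lambda$. Markov's inequality and a union bound give, with probability at least $1-\varepsilon$,

$$\tfrac12\tilde H_t-\Lambda I\preceq\hat H_t\preceq2\tilde H_t+\Lambda I\qquad(0\le t\le N).$$

After the warm-up, the weights in $\tilde H_t$ sum to at least $1/2$. Also $\|H_{t-j}-H_t\|\le j\delta$ and $\delta/\theta=\Lambda$. Hence $\frac12H_t-\Lambda I\preceq\tilde H_t\preceq H_t+\Lambda I$. Together with $P_t\succeq(1-\theta)P_{t-1}$, this yields

$$4(H_t+\Lambda I)\preceq P_t\preceq80(H_t+\Lambda I),\qquad P_{t-1}\preceq(1+\rho)P_t.\tag{6}$$

The rest of the proof is deterministic. Constants in $O(\cdot)$ do not depend on $\eta$.

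**Notation.** Put

$$e_t=x_t-x_t^*,\qquad v_t=x_{t+1}-x_t,\qquad s_t=x_{t+1}^*-x_t^*,\qquad u_t=\nu(z_t-x_t).$$

Then $e_0=v_0=u_0=0$, and

$$e_{t+1}=e_t+v_t-s_t,\qquad u_t=P_tv_t+4g_t,\qquad u_t-u_{t-1}=-g_t-\nu v_{t-1}.\tag{7}$$

Define a smoothed Hessian by $\bar H_0=H_0$ and $\bar H_t=(1-\rho)\bar H_{t-1}+\rho H_t$. Let $D_0=0$ and

$$D_t=\rho\|e_t\|_{H_t+\bar H_{t-1}}^2+\|v_t\|_{H_t+\nu I}^2,\qquad S=\frac1\rho+\frac{\rho\nu^2}\alpha\ge1+\nu.$$

The matrix $\bar H_{t-1}$ is the mean of a mixture of past laws. This mixture is within $\delta/\rho$ of $\mathcal D_t$ in total variation. Also $\rho H_{t-1}\preceq\bar H_{t-1}$. For $H'\in\{H_{t-1},\bar H_t\}$, Lemma 1 and (5) therefore give

$$\|H'-H_t\|\le\eta\nu,\qquad \|(H'-H_t)e_t\|^2\le\frac{2\delta}\rho\|e_t\|_{H_t+\bar H_{t-1}}^2\le2\eta\nu D_t.$$

Consequently, using (6) for the last bound,

$$\big|\|v_t\|_{H'}^2-\|v_t\|_{H_t}^2\big|\le\eta D_t,\qquad |\langle(H'-H_t)e_t,v_t\rangle|\le\sqrt{2\eta}\,D_t,\qquad \rho P_t\preceq80\eta(H_t+\nu I).\tag{8}$$

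We write $\mathrm{err}_t$ for any quantity bounded by

$$O(\sqrt\eta)(D_t+D_{t-1})+O(\eta^{-1/2})\,S(\sigma_t^2+\sigma_{t-1}^2).$$

This includes every term $O(\sqrt{SD_i}\,\sigma_j)$ with $i,j\in\{t-1,t\}$.

**Kinetic term.** Let $E_t=\frac12\|v_t\|_{P_t}^2$ and $B=4H_{t-1}+\nu I\preceq P_{t-1}$. By (7),

$$P_tv_t-P_{t-1}v_{t-1}=-g_t-Bv_{t-1}-4(H_t-H_{t-1})e_t+4H_{t-1}s_{t-1}.$$

Take the inner product with $v_t$. By polarization and (6), the left side is at least

$$(1-\rho)E_t-E_{t-1}+\tfrac12\|v_t-v_{t-1}\|_B^2.$$

On the right side, $-\langle v_t,Bv_{t-1}\rangle\le-\frac12\|v_t\|_B^2+\frac12\|v_t-v_{t-1}\|_B^2$. With (8), we obtain

$$E_t-E_{t-1}\le-\langle g_t,v_t\rangle-2\|v_t\|_{H_t}^2-\tfrac\nu2\|v_t\|^2+\mathrm{err}_t.\tag{9}$$

**Potential term.** Let $U_t=\frac12\|e_{t+1}\|_{\bar H_t}^2$. Then

$$U_t-U_{t-1}=\tfrac\rho2\big(\|e_t\|_{H_t}^2-\|e_t\|_{\bar H_{t-1}}^2\big)+\langle\bar H_te_t,v_t-s_t\rangle+\tfrac12\|v_t-s_t\|_{\bar H_t}^2.$$

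By (8) and $\|\bar H_te_t\|\le\sqrt{D_t/\rho}$,

$$U_t-U_{t-1}\le\tfrac\rho2\big(\|e_t\|_{H_t}^2-\|e_t\|_{\bar H_{t-1}}^2\big)+\langle g_t,v_t\rangle+\|v_t\|_{H_t}^2+\mathrm{err}_t.\tag{10}$$

**Cross term.** Let $J_t=\langle u_t,e_t\rangle+\frac\nu2\|e_t\|^2$. By (7) and $\|e_t\|^2-\|e_{t-1}\|^2\le2\langle e_t,e_t-e_{t-1}\rangle$,

$$J_t-J_{t-1}\le-\|e_t\|_{H_t}^2-\nu\langle e_t,s_{t-1}\rangle+\langle P_{t-1}v_{t-1}+4g_{t-1},\,v_{t-1}-s_{t-1}\rangle.$$

Since $H_t\succeq\alpha I$, we have $\rho\nu\|e_t\|\le\sqrt{SD_t}$. With all indices equal to $t-1$, we also have

$$\rho\|v\|_P^2\le80\eta D,\qquad \rho|\langle g,v\rangle|\le\sqrt\rho\,D,\qquad \rho\|Pv\|+\rho\|g\|=O(\sqrt{SD}).$$

Therefore

$$\rho(J_t-J_{t-1})\le-\rho\|e_t\|_{H_t}^2+\mathrm{err}_t.\tag{11}$$

**Contraction.** The right sides of (9)–(11) add up to at most $-\frac12D_t+\mathrm{err}_t$. Fix $\eta\le1/160$ so small that the coefficient of $D_t+D_{t-1}$ in this error is at most $1/10$. Then $V_t=E_t+U_t+\rho J_t+D_t/10$ satisfies

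$$V_t-V_{t-1}\le-\tfrac3{10}D_t+CS(\sigma_t^2+\sigma_{t-1}^2).\tag{12}$$

By (8),

$$\rho|\langle P_tv_t,e_t\rangle|\le E_t+\tfrac{\rho^2}2\|e_t\|_{P_t}^2\le E_t+\tfrac\rho4\|e_t\|_{H_t+\nu I}^2.$$

It follows that $V_t\ge\frac{\rho\nu}4\|e_t\|^2$.

In the other direction, put $T_*=\nu/\alpha$, so that $T_*\ge1/\rho$ by (5). We have $E_t+U_t\le C(D_t/\rho+\sigma_t^2)$ and $\rho\nu\|e_t\|^2\le T_*D_t$. Hence $V_t\le C(T_*D_t+\sigma_t^2)$, and (12) becomes

$$(1+c_0/T_*)V_t\le V_{t-1}+CS(\sigma_t^2+\sigma_{t-1}^2),\qquad V_0\le\sigma_0^2.$$

Iterate this inequality and use $S/(\rho\nu)\le T_*+1/\delta$. This proves the claim with $T_*$ in place of $T'$.

It remains to compare $T_*$ with $T'$. If $\alpha\ge\lambda\sqrt L$, then $T_*\le\Lambda/\alpha=\eta^{-3}$. Otherwise,

$$T_*\le C\big(L^{1/3}\kappa\lambda(\tau\delta)^{1/6}+L^{1/4}\sqrt{\kappa\lambda}\big).$$

In both cases $T_*\le CT'$. $\square$

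### E. Proof of Theorem 3

**One round.** Condition on everything before the samples of round $t$, and write $H=H_t$ and $e=x_t-x_t^*$. Then $\mathbb Ev_j=\psi_j(H)e$, where $\psi_j(h)=1-(1-\eta h)^j$. Put

$$\psi=\frac1\tau\sum_{j=1}^\tau\psi_j,\qquad \Lambda=\frac1{\eta\tau}=256\lambda\le256\delta.$$

Since $\psi_j$ is increasing and concave in $j$, for $j\le\tau$ and $h\in[0,1]$ we have

$$\psi_j\le\psi_\tau\le2\psi,\qquad \frac h{2(h+\Lambda)}\le\psi(h)\le1.\tag{13}$$

Let $f_j=v_j-\mathbb Ev_j$ and $B=\|\psi(H)e\|_H^2$. For the analysis only, extend the recursion by one further sample. We have $f_1=0$ and

$$f_{j+1}=(I-\eta H)f_j-\eta(X_{t,j+1}-H)v_j.$$

Using $\mathbb E(X-H)^2\preceq H$, $\eta\le1/2$ and (13), we get

$$\mathbb E\|f_{j+1}\|^2\le\mathbb E\|f_j\|^2-\eta\,\mathbb E\|f_j\|_H^2+4\eta^2B\qquad(1\le j\le\tau).$$

Sum these inequalities. By convexity, $f=\frac1\tau\sum_{j=1}^\tau f_j$ satisfies

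$$\mathbb E\|f\|^2\le4\tau\eta^2B,\qquad \mathbb E\|f\|_H^2\le4\eta B.$$

Put $\beta=2^{-12}$ and define

$$N_t=I+\frac\beta\delta H_t,\qquad D=e^\top\psi(H)N_te,\qquad V_t=\|x_{t+1}-x_t^*\|_{N_t}^2.$$

The last two bounds give $\mathbb E\|f\|_{N_t}^2\le\beta B/(2\delta)\le D/2$. Since $(1-\psi)^2\le1-\psi$,

$$\mathbb EV_t\le\|e\|_{N_t}^2-D/2.\tag{14}$$

**Drift.** By the third claim of Lemma 1 and (13),

$$N_t-N_{t-1}\preceq2\beta H(H+\delta I)^{-1}\preceq\tfrac14\psi(H).$$

Let $Q=N_t-\frac14\psi(H)$, so that $0\preceq Q\preceq N_{t-1}$. Both $Q$ and $N_t$ are functions of $H$, so $\|Qe\|^2\le\|N_te\|^2\le SD$, where

$$S=\max_{\alpha\le h\le1}\frac{1+\beta h/\delta}{\psi(h)}\le C\Big(T+\frac1\delta\Big).$$

With $s=x_t^*-x_{t-1}^*$, it follows that

$$V_{t-1}\ge\|e+s\|_Q^2\ge\|e\|_{N_t}^2-\tfrac14D-2\sqrt{SD}\,\|s\|\ge\|e\|_{N_t}^2-\tfrac38D-8S\sigma_{t-1}^2.$$

Combining this with (14) gives $\mathbb EV_t\le V_{t-1}-D/8+8S\sigma_{t-1}^2$. Moreover,

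$$D\ge\psi(\alpha)\|e\|_{N_t}^2\ge\psi(\alpha)\,\mathbb EV_t,\qquad \psi(\alpha)\ge\frac1{512T}.$$

Taking full expectations,

$$(1+c_0/T)\,\mathbb EV_t\le\mathbb EV_{t-1}+8S\sigma_{t-1}^2,\qquad V_0=0.$$

The theorem follows by iteration, since $\|x_t-x_t^*\|^2\le2V_{t-1}+2\sigma_{t-1}^2$. $\square$

### F. Proof of Proposition 1

As long as all samples equal $\alpha$, we have $\kappa/2\le R\le\kappa$ after the warm-up. Put $c'=\kappa\lambda/48\ge1$.

Suppose first that $c\ge c'$. Let every sample be $\alpha$, and let $x_t^*=\sigma t$ for $t\ge0$. The lag $l_t=x_t^*-x_t$ is nonnegative and satisfies $l_{t+1}\ge(1-1/c')l_t+\sigma$. Thus $l_t\ge\sigma c'/2$ at $t=\lceil c'\rceil$.

Suppose next that $c<c'$, and let $M=\lceil(\tau\delta)^{-1/2}\rceil$. Let a sample be $1$ with probability $\frac\lambda8\min\{1,(1+t/M)_+\}$, and $\alpha$ otherwise. Let $x_t^*=\sigma$ for $t\ge1$. Assumptions 1 and 2 hold, since $\lambda/M\le\delta$.

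With probability at least $1-2M\tau\lambda/8\ge1/2$, no sample equals $1$ up to round $M$. On this event, $RH_t/c\ge\kappa\lambda/(16c)\ge3$ for $1\le t\le M$. The absolute error then at least doubles in each of these rounds, and so reaches $2^M\sigma$. $\square$
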